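\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=23mm,paper=a4paper]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde{O}}
\DeclareMathOperator{\tr}{tr}

\title{Approximate Squaring with Polylogarithmic Precision Dependence\\
on Almost Every Pattern, and Hardness of the Exact Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

We study the approximate squaring problem of the Alignment Research Center~\cite{arc-prize}.
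The problem comes from the search for heuristic estimators~\cite{christiano}.
An estimator that has computed a few inner products among $n$ vectors should be able to extend them to a consistent guess for all of them, at about the same cost.

\paragraph{Question 2 of~\cite{arc-prize} (fast approximate squaring):}
The input is a matrix $A\in\RR^{n\times n}$ and a \emph{pattern} of $m\ge n$ positions of $M:=AA^\top$.
Can one output, in time $\tO(nm)$, a positive semidefinite matrix that equals $M$ on the pattern?

\medskip\noindent
The question permits an error $\eps$, and $\tO(\cdot)$ hides powers of $\log n$ and $\log(1/\eps)$.
Angell~\cite{angell} approached it with a spectral bundle method and obtained running times that grow at least like $\eps^{-2}$.
To our knowledge, the fastest known method at high precision is to compute all of $M$.
Even with the matrix multiplication exponent $9/4$ announced in~\cite{openai}, this is too slow when $m\ll n^{5/4}$.
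The proposers' own later guess was that logarithmic dependence on $\eps$ is unattainable~\cite{arc-results}.

We show that it is attainable for every matrix $A$ and almost every pattern.
Patterns always contain the diagonal, and $(i,j)$ and $(j,i)$ count as one position.
A \emph{random pattern} of size $m$ consists of the diagonal and $m-n$ further positions chosen uniformly at random, independently of $A$.
After rescaling, we may assume that the rows of $A$ have norm at most one.
Nothing is assumed about the rank, coherence or condition number of $A$.

\begin{theorem}\label{thm:main}
There is a randomized algorithm with the following guarantee.
For every $A\in\RR^{n\times n}$ with rows of norm at most one, every $\eps\in(0,1/2]$, and a random pattern of size $m$, it uses $O(nm\log^{15}n\,\log^2(1/\eps))$ operations.
With probability $1-O(n^{-4})$, it outputs a positive semidefinite matrix $X$ that equals $M+\eps I$ on the pattern.
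\end{theorem}

\noindent
Thus the prescribed off-diagonal entries are matched exactly.
An operation is an arithmetic operation, comparison or square root on real numbers, or the sampling of a uniform or Gaussian variable.
Fast matrix multiplication is not used.
With matrix sketching, the solution can also be given low rank.

\begin{theorem}\label{thm:rank}
In the setting of Theorem~\ref{thm:main}, $\tO(nm)$ operations suffice to compute $B\in\RR^{n\times r}$ with $r=\tO(m/n)$ such that, with probability $1-O(n^{-4})$, we have $|(BB^\top)_{ij}-M_{ij}|\le\eps$ at every position of the pattern.
\end{theorem}

\noindent
For comparison, the sketch in~\cite{angell} has the Barvinok--Pataki dimension $O(\sqrt m)$~\cite{barvinok,pataki}, and a Johnson--Lindenstrauss projection has dimension of order $\eps^{-2}\log n$~\cite{jl}.
The dimension $m/n$ is optimal up to logarithmic factors.
Indeed, if $M$ has unit diagonal and arbitrary off-diagonal entries $\pm1/n$, and $\eps=1/(4n)$, then $O(\log n)$ bits of each entry of $B$ determine $m-n$ independent signs.

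Our last result concerns worst-case patterns.
In the \emph{exact problem}, $A$ has integer entries of $O(\log n)$ bits.
The output is a rational positive semidefinite matrix that equals $M$ on the pattern, with each entry written as a fraction in binary.
The matrix $M$ is one valid answer among many.
Under a standard lattice assumption, the freedom to return another one does not make time $\tO(nm)$ possible, unless matrices can be multiplied in essentially quadratic time.

\begin{theorem}\label{thm:hard}
Assume that the short integer solution problem is hard with exponent $\gamma$, as defined in Section~\ref{sec:hard}.
Let $\delta\in(0,\gamma/8]$ be rational.
Suppose that a randomized word RAM algorithm solves the exact problem for $m\le5n$ in time $O(n^{2+\delta})$ with probability at least $2/3$.
Then two $k\times k$ zero-one matrices can be multiplied over $\ZZ$ in randomized time $O(k^{2+10\delta/\gamma})$.
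In particular, the exact problem with $m\le 5n$ has exponent $2$ if and only if integer matrix multiplication does.
\end{theorem}

\noindent
These results do not settle the case of a worst-case pattern with $\eps>0$.
Theorem~\ref{thm:main} needs the pattern to be random, and Theorem~\ref{thm:hard} needs exactness.

Several of our ingredients have precedents.
Low-rank plus sparse approximations of covariance matrices are well established~\cite{sang,kaminetz}.
Removing global correlations while tracking an entropy is the idea behind pinning and correlation rounding~\cite{montanari,brs,rt}.
That idea makes correlations small on average, whereas we must match every prescribed entry, including entries between nearly dependent rows.
The new step is to merge such rows into blocks and to weight each block exponentially in its size, so that one potential controls both the merging and the rank.
Theorem~\ref{thm:hard} builds Ajtai's hash function~\cite{ajtai} into the pattern.

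\section{Low-rank plus sparse formulation}\label{sec:form}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product.
We assume throughout that $n$ is larger than a suitable absolute constant.
For $T\subseteq[n]$, let $A_T$ consist of the rows of $A$ indexed by $T$.
Given an orthogonal projector $\Pi$ on $\RR^n$, define
\[
K_T=A_T\Pi A_T^\top+\eps I=R_T^\top R_T,\qquad
Q_T=\Pi A_T^\top R_T^{-1},\qquad
P_T=Q_TQ_T^\top,
\]
where $R_T$ is the Cholesky factor of $K_T$.
Then $Q_T^\top Q_T\preceq I$, so $0\preceq P_T\preceq I$, and $P_T$ has rank at most $|T|$.
The \emph{entropy} of $T$ and the \emph{correlation} of $T$ and $U$ are
\[
h(T)=\ln\det(K_T/\eps),\qquad
c(T,U)=\|Q_T^\top Q_U\|_F=\sqrt{\tr(P_TP_U)}.
\]
Put $L=\ln(1+1/\eps)\ge1$.
Since $K_T\succeq\eps I$ has diagonal entries at most $1+\eps$, Hadamard's inequality gives $0\le h(T)\le|T|L$.

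Let $\cP$ be a partition of $[n]$ into \emph{blocks}, and choose $\xi_{TU}=\xi_{UT}\in\{0,1\}$ for each pair of distinct blocks.
Let $R$ be block diagonal with blocks $R_T$.
Our output has the form
\begin{equation}\label{eq:X}
X=A(I-\Pi)A^\top+R^\top ZR,\qquad\text{where}\quad Z_{TT}=I,\quad Z_{TU}=\xi_{TU}\,Q_T^\top Q_U .
\end{equation}
Multiplying out the blocks gives the following.

\begin{fact}\label{fact:agree}
We have $X_{TT}=M_{TT}+\eps I$ for every block, and $X_{TU}=M_{TU}$ whenever $\xi_{TU}=1$.
If $Z\succeq0$, then $X\succeq0$.
\end{fact}

\noindent
We therefore seek a projector of small corank and a partition into small blocks for which $Z$ is close to $I$.
The next lemma describes the effect of shrinking the projector.

\begin{lemma}\label{lem:deflate}
Let $\Pi'\preceq\Pi$ be orthogonal projectors, let $D=\Pi-\Pi'$, and mark quantities defined from $\Pi'$ with a prime.
Then $h(T)-h'(T)\ge\tr(DP_T)\ge0$ and
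\[
|c(T,U)-c'(T,U)|\le\sqrt{2(h(T)-h'(T))}+\sqrt{2(h(U)-h'(U))}.
\]
\end{lemma}

\begin{proof}
Let $Y=Q_T^\top DQ_T$.
Then $K'_T=R_T^\top(I-Y)R_T$, so $0\preceq Y\prec I$ and
\[
h(T)-h'(T)=-\ln\det(I-Y)\ge\tr Y=\tr(DP_T).
\]
The same identity shows that $\widetilde Q_T=\Pi'Q_T(I-Y)^{-1/2}$ equals $Q'_T$ times an orthogonal matrix.
Hence $\|\widetilde Q_T\|\le1$ and $c'(T,U)=\|\widetilde Q_T^\top\widetilde Q_U\|_F$.
Now
\[
Q_T-\widetilde Q_T=DQ_T-\widetilde Q_T\bigl(I-(I-Y)^{1/2}\bigr),
\]
and the two terms on the right have orthogonal ranges.
Since $0\le1-\sqrt{1-y}\le y$ on $[0,1]$,
\[
\|Q_T-\widetilde Q_T\|_F^2\le\tr Y+\tr Y^2\le2\bigl(h(T)-h'(T)\bigr).
\]
The same holds for $U$, and the triangle inequality finishes the proof.
\end{proof}

\section{Deflate-and-merge method}\label{sec:method}

Let $\Omega$ be the graph of prescribed off-diagonal positions.
We use the parameters
\begin{equation}\label{eq:params}
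p=\frac{2m}{\binom n2}\ge\frac1n,\qquad
s=\lceil\log_2n\rceil,\qquad
\tau=\frac1{200\ln n},\qquad
\Lambda=\frac{\tau^4}{2200\,p\,s^4L},\qquad
\bar p=4s^2p .
\end{equation}
If $\Lambda<1$, then $n=O((m/n)L\log^8n)$, and both Theorem~\ref{thm:main} and Theorem~\ref{thm:rank} hold with $X=AA^\top+\eps I$ and $B=A$.
So assume $\Lambda\ge1$. Then
\begin{equation}\label{eq:pbar}
\bar p\le\bar p\Lambda\le\frac{\tau^4}{500s^2}.
\end{equation}

We first enlarge the pattern.
Draw $m'$ from the binomial distribution with parameters $\binom n2$ and $p$.
Except with probability $e^{-m/4}$ we have $m'\ge m$, and we add uniformly random edges to $\Omega$ until it has $m'$ edges.
At the cost of this failure probability, we may assume that \emph{each pair belongs to $\Omega$ independently with probability $p$}.

The method maintains $\Pi$ and $\cP$.
It is driven by the weights and the matrix
\[
w(T)=\min\{2^{|T|},\tau n\},\qquad F=\sum_{T\in\cP}w(T)P_T .
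\]
If $F$ has a large eigenvalue, we remove the corresponding direction from $\Pi$.
Otherwise, we merge blocks that are both strongly correlated and joined by an edge of $\Omega$.
Merging nearly dependent rows can expose new correlations, because $Q_T$ magnifies the small differences between them.
The exponential weights make the method react sooner to correlations among larger blocks.

\begin{algorithm}[ht]
\caption{Deflate and merge}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $\Pi\gets I$, let $\cP$ consist of singletons, and mark all blocks active.
\LOOP
\STATE Compute $Q_T$ for all $T\in\cP$, and an approximate top eigenvector $z$ of $F$.
\IF{$z^\top Fz\ge\Lambda$}
\STATE \emph{Deflation step.} Set $\Pi\gets\Pi-zz^\top$ and mark all blocks active.
\ELSE
\STATE \emph{Merge step.} Label as heavy or light each pair of distinct blocks with an active member.
\FOR{each pair $\{T,U\}$ just labeled heavy, in a fixed order}
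\IF{neither $T$ nor $U$ has been merged in this step}
\STATE \emph{Test} the pair: look up all of $T\times U$ in $\Omega$. If an edge is found, replace $T,U$ by $T\cup U$.
\ENDIF
\ENDFOR
\STATE If nothing was merged, stop. Otherwise, make the new blocks the only active ones.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\paragraph{Subroutine requirements.}
Algorithm~\ref{alg:main} uses two standard randomized subroutines, with fresh randomness in each iteration.
\begin{enumerate}
\item \textit{\textbf{Eigenvector.}}
The unit vector $z$ lies in the range of $F$, hence in the range of $\Pi$, and $z^\top Fz\ge\|F\|/2$.
If $F=0$, we go directly to the merge step.
The power method from a random start meets this requirement after $O(\log n)$ products with $F$, with probability $1-n^{-10}$~\cite{kw}.
\item \textit{\textbf{Labels.}}
A pair labeled heavy has $c(T,U)\ge\tau$, and a pair labeled light has $c(T,U)\le3\tau$.
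A Gaussian projection to dimension $O(s^2\tau^{-2}\log n)$ preserves all inner products among the $n$ columns of the matrices $Q_T$ to within $\tau/(2s)$, with probability $1-n^{-10}$~\cite{jl}.
For blocks of size at most $2s$, this gives $c(T,U)$ to within $\tau$.
We label a pair heavy when its estimate is at least $2\tau$.
\end{enumerate}
In the analysis, we abort the run as soon as a requirement is violated.

\begin{lemma}\label{lem:size}
Every block has size at most $2s$.
A block in a heavy pair has $|T|\le s$ and $w(T)=2^{|T|}$.
There are at most $s+1$ merge steps in a row.
At the start of each merge step, $\|F\|\le2\Lambda$ and
\begin{equation}\label{eq:load}
\sum_{U\in\cP}w(U)\,c(T,U)^2=\tr(P_TF)\le2\Lambda|T|\qquad\text{for all }T\in\cP.
\end{equation}
\end{lemma}

\begin{proof}
The last statement follows from the eigenvector requirement.
Suppose inductively that all blocks have size at most $2s$, and let $\{T,U\}$ be labeled heavy.
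Since $w(T)P_T\preceq F$,
\[
\tau^2\le\tr(P_TP_U)\le\tr P_T\le\frac{4\Lambda s}{w(T)}.
\]
By~\eqref{eq:params}, $w(T)\le4\Lambda s/\tau^2<\tau n$.
So $w(T)=2^{|T|}$ and $|T|\le s$.
The same holds for $U$, and hence $|T\cup U|\le2s$.

Each new block strictly contains an active block.
In the $j$th of a run of consecutive merge steps, active blocks therefore have size at least $j$.
For $j=s+1$ no pair is labeled heavy, and the algorithm stops.
\end{proof}

There are at most $n$ deflation steps, so there are at most $(n+1)(s+2)$ iterations.
The run is therefore aborted with probability $O(n^{-8})$.

Call a position \emph{examined} once a test has looked it up.
The algorithm sees $\Omega$ only through its tests.
Whether it is aborted also depends only on $A$, its own random choices and the results of earlier tests.
Moreover, every edge that it finds ends up inside a block.
This gives the following.

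\begin{fact}\label{fact:fresh}
At any time, conditionally on the run so far, the unexamined positions belong to $\Omega$ independently with probability $p$.
No examined position between two distinct current blocks belongs to $\Omega$.
\end{fact}

\subsection{Forming the output}

When the algorithm stops, every pair of final blocks has been labeled under the final projector.
To see this, consider the first merge step with that projector at whose start both blocks exist.
Either all blocks are active in this step, or one of the two was formed in the previous step.
We give each pair its most recent label.

A heavy pair was tested and not merged, so $\Omega$ has no edge between its blocks.
We set $\xi_{TU}=0$ for such pairs.
For a light pair with $u$ unexamined positions in $T\times U$, let $\pi=1-(1-p)^u\le\bar p$.
If $\Omega$ has an edge between $T$ and $U$, we set $\xi_{TU}=1$.
Otherwise, we set $\xi_{TU}=1$ with probability $(\bar p-\pi)/(1-\pi)$, using a fresh coin.
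We then output~\eqref{eq:X}.
Facts~\ref{fact:agree} and~\ref{fact:fresh} imply the next statement.

\begin{fact}\label{fact:iid}
The output equals $M+\eps I$ on the pattern.
Conditionally on the run of Algorithm~\ref{alg:main}, the variables $\xi_{TU}$ of the light pairs are independent and have mean exactly $\bar p$.
\end{fact}

\section{Fast approximate squaring on random patterns}\label{sec:analysis}

In this section we prove Theorems~\ref{thm:main} and~\ref{thm:rank}.
We first bound the number of iterations, then show that the output is positive semidefinite, and then count operations.

Let $W$ be the total weight of all blocks that ever belong to $\cP$, including the singletons.
Inequality~\eqref{eq:load} limits the heavy pairs in a single step.
The key point is that nearly the same limit holds for all steps together, because a correlation cannot change unless some entropy is lost.

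\begin{lemma}\label{lem:charge}
The sum of $w(T)w(U)$ over all distinct pairs $\{T,U\}$ that are ever labeled heavy is at most $264\,\Lambda s^2L\tau^{-4}\,W$.
\end{lemma}

\begin{proof}
Only blocks of size at most $s$ are involved.
Let $\eta=\tau^2/32$.
For such a block $T$, consider the merge steps at whose start $T\in\cP$.
Call one of them a \emph{checkpoint} of $T$ if it is the first, or if $\lfloor h(T)/\eta\rfloor$ has changed since the previous one.
The entropy $h(T)\in[0,sL]$ never increases, so $T$ has at most $sL/\eta+1\le33sL/\tau^2$ checkpoints.

Suppose that $\{T,U\}$ is labeled heavy in step $t$.
Let $t_0\le t$ be the latest step that is a checkpoint of either block, say of $T$.
Both blocks belong to $\cP$ at the start of step $t_0$, and each loses less than $\eta$ of its entropy between $t_0$ and $t$.
By Lemma~\ref{lem:deflate}, at step $t_0$ we had
\[
c(T,U)\ge\tau-2\sqrt{2\eta}=\tau/2 .
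\]
Charge the pair to this checkpoint of $T$.
By~\eqref{eq:load}, the partners $U$ charged to one checkpoint of $T$ have total weight at most $8\Lambda s/\tau^2$.
Multiply by $w(T)$ and by the number of checkpoints, and sum over $T$.
\end{proof}

\begin{lemma}\label{lem:weight}
With probability at least $1-n^{-200}$, we have $W\le4n$, and there are at most $8nsL/\Lambda$ deflation steps.
\end{lemma}

\begin{proof}
A repeated test of the same pair cannot succeed, so we enumerate only first tests.
If the $j$th of them concerns $\{T,U\}$, let $Y_j=w(T\cup U)$ if it finds an edge, and $Y_j=0$ otherwise.
Let $\mu_j=ps^2w(T)w(U)$, which is known before the test.
By Lemma~\ref{lem:size} and Fact~\ref{fact:fresh}, the conditional expectation of $Y_j$ given the past is at most $\mu_j$.
Also $0\le Y_j\le\tau n$.
Since $e^x\le1+2x$ on $[0,1]$, the sequence
\[
\exp\Bigl(\frac1{\tau n}\sum_{i\le j}(Y_i-2\mu_i)\Bigr)
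\]
is a supermartingale that starts at one.
The number of tests is bounded.
By Markov's inequality, $\sum_jY_j\le n+2\sum_j\mu_j$ at the end of the run, except with probability $e^{-1/\tau}=n^{-200}$.
Lemma~\ref{lem:charge} and~\eqref{eq:params} give $\sum_j\mu_j\le\frac{264}{2200}W\le W/8$.
Hence
\[
W=2n+\sum_jY_j\le3n+W/4,
\]
which gives $W\le4n$.

Now consider the potential $\Phi=\sum_{T\in\cP}w(T)h(T)\ge0$.
Each block contributes at most $2sL\,w(T)$ when it first appears, and removing blocks does not increase $\Phi$.
So the initial value and all later increases total at most $2sLW\le8nsL$.
By Lemma~\ref{lem:deflate} with $D=zz^\top$, each deflation step decreases $\Phi$ by at least $z^\top Fz\ge\Lambda$.
\end{proof}

To show that the output is positive semidefinite, we use the matrix Bernstein inequality.

\begin{fact}[{\cite[Theorem 1.4]{tropp}}]\label{fact:bernstein}
Let $S_j$ be finitely many independent symmetric $n\times n$ random matrices with mean zero, with $\|S_j\|\le b$ and $\|\sum_j\EE S_j^2\|\le\sigma^2$.
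Then $\|\sum_jS_j\|\ge t$ with probability at most $2n\exp\bigl(-\frac{t^2/2}{\sigma^2+bt/3}\bigr)$.
\end{fact}

Let $\Gamma$ be the $n\times n$ zero-one matrix that is one on the diagonal blocks and on the blocks with $\xi_{TU}=1$, and zero elsewhere.

\begin{lemma}\label{lem:psd}
Condition on any run of Algorithm~\ref{alg:main} that is not aborted.
With probability $1-O(n^{-5})$, we have $\|Z-I\|\le1/4$, and each row of $\Gamma$ has $O(pns^3)$ ones.
\end{lemma}

\begin{proof}
The last iteration is a merge step that changes nothing, so Lemma~\ref{lem:size} applies to the final state.
Let $C$ be the positive semidefinite matrix with blocks $C_{TU}=Q_T^\top Q_U$.
All weights are at least one, so
\[
\|C\|=\Bigl\|\sum_TP_T\Bigr\|\le2\Lambda,\qquad \sum_Uc(T,U)^2\le4\Lambda s\quad\text{for each }T.
\]
Let $C_{\rm d}$ be the block diagonal part of $C$, and $C_{\rm h}$ its restriction to the heavy pairs.
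By Fact~\ref{fact:iid},
\[
\EE Z-I=\bar p\,(C-C_{\rm d}-C_{\rm h}).
\]
Both $C$ and $C_{\rm d}$ lie between $0$ and $2\Lambda I$, so $\|C-C_{\rm d}\|\le2\Lambda$.
The norm of a symmetric block matrix is at most its largest row sum of block norms.
Heavy pairs have $c\le c^2/\tau$, so $\|C_{\rm h}\|\le4\Lambda s/\tau$.
By~\eqref{eq:pbar},
\[
\|\EE Z-I\|\le\bar p\Lambda\,(2+4s/\tau)\le1/8 .
\]

Next, $Z-\EE Z$ is a sum of independent terms, one for each light pair.
The term for $\{T,U\}$ is $\xi_{TU}-\bar p$ times the matrix whose only nonzero blocks are $C_{TU}$ and $C_{UT}$.
Its norm is at most $3\tau$.
The sum of the expected squares is block diagonal, and its $T$th block is at most $\bar p\sum_UC_{TU}C_{UT}$.
So we may take $\sigma^2=\tau/8\ge4\bar p\Lambda s$.
Fact~\ref{fact:bernstein} gives
\[
\Pr\bigl[\|Z-\EE Z\|\ge1/8\bigr]\le2n\,e^{-1/(32\tau)}\le2n^{-5}.
\]

Finally, $\bar pn\ge4s^2$.
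By a Chernoff bound, every block has at most $2\bar pn$ partners with $\xi_{TU}=1$, except with probability $ne^{-4s^2/3}$.
Each row of $\Gamma$ then has at most $2s(1+2\bar pn)$ ones.
\end{proof}

\subsection{Per-iteration analysis}

We store $A\Pi$ explicitly, and a deflation step updates it in $O(n^2)$ operations.
The blocks have size $O(s)$, so all of the matrices $K_T$, $R_T$ and $Q_T$ take $O(n^2s)$ operations.
We never form $F$.
A product with $F=\sum_Tw(T)Q_TQ_T^\top$ takes $O(n^2)$ operations, so the power method takes $O(n^2\log n)$.
The projection used for the labels has dimension $O(\log^5n)$.
Applying it and forming all projected inner products takes $O(n^2\log^5n)$ operations.
The tests in one step look up each position at most once, and we record the examined positions in a table.
An iteration therefore costs $O(n^2\log^5n)$.

By Lemma~\ref{lem:weight}, the number of deflation steps is
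\[
k\le 8nsL/\Lambda=O(pnL^2\log^9n).
\]
By Lemma~\ref{lem:size}, there are at most $(k+1)(s+2)$ iterations.
Since $pn^2=O(m)$, their total cost is $O(nmL^2\log^{15}n)$.

Let $V\in\RR^{n\times k}$ hold the deflated vectors, so that $I-\Pi=VV^\top$.
The first term of~\eqref{eq:X} is $(AV)(AV)^\top$ and costs $O(n^2k)$.
The $O(pn^2s^3)$ entries of $Z$ on $\Gamma$ cost $O(n)$ each, and $R^\top ZR$ then costs $O(n^2s)$.
These terms are within the same bound, and we halt any run that exceeds it.
By Lemma~\ref{lem:psd} and Facts~\ref{fact:agree} and~\ref{fact:iid}, the output is positive semidefinite and equals $M+\eps I$ on the pattern.
The failure probabilities sum to $O(n^{-4})$.
This proves Theorem~\ref{thm:main}. \qed

\subsection{A low-rank solution by sketching}

The matrix $Z$ has full rank, but it is sparse and close to $I$.
We will sketch it to constant accuracy and then repeat on the remainder.
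The following bound of Levina and Vershynin controls one repetition.

\begin{fact}[{\cite[Corollary 2.2]{lv}}]\label{fact:lv}
Let $\Gamma$ be a symmetric $n\times n$ zero-one matrix with at most $\Delta$ ones in each row.
Let $\widehat\Sigma=\frac1r\sum_{i=1}^rx_ix_i^\top$, where the $x_i\sim N(0,\Sigma)$ are independent.
Then
\[
\EE\|\Gamma\circ(\widehat\Sigma-\Sigma)\|=O\Bigl(\log^3(2n)\bigl(\sqrt{\Delta/r}+\Delta/r\bigr)\|\Sigma\|\Bigr).
\]
\end{fact}

\begin{lemma}\label{lem:sketch}
Let $\Gamma$ be as in Fact~\ref{fact:lv}, with unit diagonal.
Let $Z$ be symmetric and supported on $\Gamma$, with $\|Z-I\|\le1/4$.
With probability $1-O(n^{-5})$, we can compute in $\tO(n^2\Delta)$ operations a matrix $Y$ with $\tO(\Delta)$ columns such that $\|\Gamma\circ(YY^\top)-Z\|\le\eps$.
\end{lemma}

\begin{proof}
Set $Z_0=Z$.
Suppose that $Z_j$ is supported on $\Gamma$ and $\|Z_j-I\|\le1/4$.
We construct $Y_j$ with
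\begin{equation}\label{eq:stage}
\|\Gamma\circ(Y_jY_j^\top)-(2Z_j-I)\|\le1/4 .
\end{equation}
Write $2Z_j-I=I+E$, where $\|E\|\le1/2$.
Let $S$ be a Taylor polynomial of $\sqrt{1+x}$ evaluated at $E$.
Degree $O(\log n)$ ensures that $\|S^2-(I+E)\|\le1/(16n)$.
Bounding entries and then row sums gives $\|\Gamma\circ S^2-(I+E)\|\le1/16$.

Let $Y_j=SG/\sqrt{r_0}$, where $G$ is an $n\times r_0$ standard Gaussian matrix and $r_0=O(\Delta\log^6n)$.
By Fact~\ref{fact:lv} and Markov's inequality, the left side of~\eqref{eq:stage} is at most $1/8$ with probability at least $1/2$.
We estimate this norm from below, within a factor of two, by running the power method on the square of the error matrix.
We accept $Y_j$ if the estimate is at most $1/8$, and otherwise redraw $G$.
With $O(\log(n/\eps))$ draws and $O(\log(n/\eps))$ power iterations for each, we obtain~\eqref{eq:stage} except with probability $\eps n^{-5}$.
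We apply $S$ to $G$ by Horner's rule, so a draw costs $\tO(n^2\Delta)$.

By~\eqref{eq:stage}, the matrix $Z_{j+1}=2Z_j-\Gamma\circ(Y_jY_j^\top)$ satisfies $\|Z_{j+1}-I\|\le1/4$.
It is again supported on $\Gamma$.
After $J=\lceil\log_2(2/\eps)\rceil$ stages,
\[
Z=\sum_{j<J}2^{-j-1}\,\Gamma\circ(Y_jY_j^\top)+2^{-J}Z_J,\qquad\|2^{-J}Z_J\|\le\eps .
\]
Let $Y$ be the concatenation of the matrices $2^{-(j+1)/2}Y_j$.
\end{proof}

By Lemma~\ref{lem:psd}, we can apply Lemma~\ref{lem:sketch} with $\Delta=O(pns^3)$.
Let $B=[\,AV,\ R^\top Y\,]$, which has $k+\tO(\Delta)=\tO(m/n)$ columns.
The matrix $\Gamma$ is constant on blocks and $R$ is block diagonal, so
\[
\Gamma\circ(BB^\top-X)=R^\top\bigl(\Gamma\circ(YY^\top)-Z\bigr)R .
\]
The columns of $R$ have squared norm at most $1+\eps$, so every entry on the right has magnitude at most $2\eps$.
Hence $BB^\top$ is within $3\eps$ of $M$ on the pattern.
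Replacing $\eps$ by $\eps/3$ proves Theorem~\ref{thm:rank}. \qed

\section{Exact squaring on worst-case patterns}\label{sec:hard}

In this section we prove Theorem~\ref{thm:hard}.
Its notation is independent of Sections~\ref{sec:form}--\ref{sec:analysis}, and machine words have $O(\log n)$ bits.

\paragraph{Assumption (short integer solution with exponent $\gamma$):}
Fix a rational $\gamma\in(0,1)$.
For a security parameter $\lambda$, let $\beta=2^{\lambda^\gamma}$, $\ell=\lceil2\lambda^\gamma\rceil$ and $q=2^\ell$.
Let $k=k(\lambda)$ be any polynomially bounded function, and let $H_0\in\ZZ_q^{\lambda\times k}$ be uniformly random.
No randomized polynomial-time algorithm, given $H_0$, finds with non-negligible probability a nonzero $x\in\ZZ^k$ with $\|x\|\le\beta$ and $H_0x\equiv0\pmod q$.

\medskip\noindent
Any $\gamma>0$ is enough for our purposes.
The assumption is supported by reductions from approximating the shortest independent vectors problem, on worst-case lattices of dimension $\lambda$, within a factor $\beta\cdot\mathrm{poly}(\lambda)$~\cite{ajtai,mr}.

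We will build a pattern that prescribes a hash of one block of the output.
It also forces the denominators of that block to appear in a large fraction of all entries.
A fast algorithm has no time to write large denominators that often.
If its block differed from the true one, it would therefore reveal a short integer solution.

\subsection{Spreading denominators}

We use isolation by hashing at all scales, in the manner of~\cite{vv}.
Let $J=\lceil\log_2(8k)\rceil$ and $\rho=\lceil96\ln k\rceil$, and let $K\ge2^J$ be a power of two.
For each $j\in[J]$, draw $\rho$ independent uniformly random maps $[k]\to[2^j]$.
For each map and each of its $2^j$ buckets, take $K/2^j$ copies of the indicator vector of the bucket.
These vectors are the rows of a matrix $\Psi\in\{0,1\}^{N\times k}$, where $N=J\rho K$.

\begin{lemma}\label{lem:spread}
With probability $1-O(k^{-2})$, the following holds for all $Y\in\QQ^{k\times k}$ simultaneously.
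If $\kappa$ is the least common denominator of the entries of $Y$, then the denominators of the entries of $\Psi Y\Psi^\top$ have at least $(N/(32J))^2\log_2\kappa$ bits in total.
\end{lemma}

\begin{proof}
Fix a set $T\subseteq[k]$ of size $t\ge1$, and choose $j$ with $8t\le2^j<16t$.
For each of the $\rho$ maps at scale $j$, reveal its values on $T$ one at a time.
Each value repeats an earlier value of the same map with conditional probability at most $1/8$.
By the Azuma--Hoeffding inequality, there are more than $t\rho/4$ repeats with probability at most $e^{-t\rho/32}\le k^{-3t}$.
Otherwise, at least $t\rho/2$ buckets contain exactly one element of $T$.
They give at least $(t\rho/2)\,K/(16t)=N/(32J)$ rows of $\Psi$.
By a union bound, this holds for all nonempty $T$ with probability $1-O(k^{-2})$.

In that event, modulo any prime, $\Psi$ maps each nonzero vector to a vector with at least $N/(32J)$ nonzero entries.
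Let $\pi$ be a prime factor of $\kappa$, with multiplicity $e$.
The integer matrix $\kappa Y$ is nonzero modulo $\pi$.
Apply the preceding property first to a nonzero column of $\kappa Y$, and then to each nonzero row of $\Psi(\kappa Y)$.
This shows that at least $(N/(32J))^2$ entries of $\Psi(\kappa Y)\Psi^\top$ are not divisible by $\pi$.
The corresponding entries of $\Psi Y\Psi^\top$ have denominators divisible by $\pi^e$.
Summing $\log_2\pi^e$ over these entries and over $\pi$ proves the lemma.
\end{proof}

\subsection{Reduction from matrix multiplication}

Let $k=\lfloor\lambda^{\gamma/(2\delta)}\rfloor$, so that $\lambda^\gamma\ge k^{2\delta}$.
By padding, it suffices to multiply matrices of these sizes.
Draw $H_0$ uniformly, and stack its $\ell$ binary digit matrices into $H\in\{0,1\}^{D\times k}$.
Here
\[
D=\lambda\ell=O(\lambda^2)=O(k^{4\delta/\gamma})=O(\sqrt k).
\]
If $Hx=0$, then $H_0x\equiv0\pmod q$.
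Draw $\Psi$ as above, with $K$ the least power of two that is at least $16kD$.

Build a circuit with $k$ input gates that computes $x\mapsto(Hx,\Psi x)$, with a separate gate for each output coordinate.
Each gate other than an input is the sum of at most two earlier gates, where an empty sum is zero.
We compute each coordinate of $Hx$ and each bucket sum by a chain of additions, and then copy the bucket sums.
The number of gates is $\Theta(N)$, where $N=\Theta(kD\log^2k)$.

Given $B_1,B_2\in\{0,\dots,k\}^{k\times k}$, take two copies of this circuit.
Feed the rows of $B_1$ to the input gates of the first and the rows of $B_2$ to those of the second, so that every gate carries a vector in $\{0,\dots,k^2\}^k$.
Let $n=\Theta(N)$ be the total number of gates.
The rows of $A$ are the vectors at the gates, padded with zeros to length $n$.
The pattern consists of
\begin{enumerate}
\item the diagonal;
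\item for each gate, all positions among that gate and its operands;
\item all $D^2$ positions between the $H$-outputs of the first copy and the $H$-outputs of the second.
\end{enumerate}
It has at most $n+3n+D^2\le5n$ positions for large $k$.
The instance can be written down in $O(n^2)$ time.

\begin{lemma}\label{lem:bind}
Let $k$ be large and let $\Psi$ have the property in Lemma~\ref{lem:spread}.
Let $X$ be a valid output with $O(n^{2+\delta}\log n)$ bits, and let $Y$ be its $k\times k$ block between the input gates of the two copies.
If $Y\ne B_1B_2^\top$, then a nonzero $x\in\ZZ^k$ with $Hx=0$ and $\|x\|\le\beta$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
We first use a standard facial reduction argument (see, for example,~\cite{krislock}).
For a gate $g$ other than an input, let $v$ be the coordinate vector $e_g$ minus the coordinate vectors of the operands of $g$.
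Then $A^\top v=0$.
All positions within the support of $v$ are prescribed, so $v^\top Xv=v^\top Mv=0$.
As $X\succeq0$, this implies $Xv=0$.
So the rows and the columns of $X$ obey the circuit.

The block of $X$ between the two sets of $H$-outputs is therefore $HYH^\top$, and the block between the two sets of $\Psi$-outputs is $\Psi Y\Psi^\top$.
The first of these is prescribed, which gives
\[
H(Y-B_1B_2^\top)H^\top=0 .
\]
The second is part of the output.
By Lemma~\ref{lem:spread} and $n=\Theta(N)=\tO(k^{3/2})$, the least common denominator $\kappa$ of $Y$ satisfies
\[
\log_2\kappa=O(n^\delta\log^3n)=o(k^{2\delta}).
\]

The diagonal entries of $X$ at the input gates are at most $k^3$.
Hence $|Y_{ij}|\le k^3$, and $E=\kappa(Y-B_1B_2^\top)$ is a nonzero integer matrix with entries of magnitude at most $2\kappa k^3$.
If $HE=0$, let $x$ be a nonzero column of $E$.
Otherwise, let $x^\top$ be a nonzero row of $HE$, and use $HEH^\top=0$.
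In both cases $Hx=0$ and $\|x\|\le2\kappa k^5\le2^{k^{2\delta}}\le\beta$.
\end{proof}

Run the algorithm assumed in Theorem~\ref{thm:hard} on this instance, with $B_1$ and $B_2$ independent and uniformly random.
Its output has $O(n^{2+\delta}\log n)$ bits.
An adversary given $H_0$ can simulate the whole experiment in polynomial time.
By Lemmas~\ref{lem:spread} and~\ref{lem:bind} and the assumption,
\begin{equation}\label{eq:unique}
\Pr\bigl[\text{the output is valid and }Y\ne B_1B_2^\top\bigr]=o(1).
\end{equation}

We pass to worst-case matrices by the self-correction of Blum, Luby and Rubinfeld~\cite{blr}.
Given zero-one matrices $C_1,C_2$, draw $S_1,S_2$ uniformly modulo $k+1$.
Modulo $k+1$,
\[
C_1C_2^\top\equiv(C_1+S_1)(C_2+S_2)^\top-(C_1+S_1)S_2^\top-S_1(C_2+S_2)^\top+S_1S_2^\top ,
\]
and this residue determines $C_1C_2^\top$.
In each of the four products, the two reduced factors are independent and uniform.
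For each product, we repeat the experiment a large constant number of times and take the most frequent value of $Y$.
With probability at least $0.9$, a majority of the outputs are valid for each of the four products.
By~\eqref{eq:unique} and a union bound, all valid outputs contain the correct product with probability $1-o(1)$.
The total time is
\[
O(n^{2+\delta})=\tO\bigl(k^{(1+4\delta/\gamma)(2+\delta)}\bigr)=O\bigl(k^{2+10\delta/\gamma}\bigr).
\]
Conversely, a product of matrices with $O(\log n)$-bit entries reduces to $O(\log^2n)$ zero-one products, and $AA^\top$ is always a valid output.
This proves Theorem~\ref{thm:hard}. \qed

\end{document}
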